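\documentclass[letterpaper,aps,pra,onecolumn,notitlepage,nofootinbib,10pt]{revtex4-1}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{observation}{Observation}
\newtheorem{dfn}[thm]{Definition}

\DeclareMathOperator{\tr}{tr}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ot}{\otimes}

\begin{document}

\title{Tomography at every confidence level via Pauli and single-qubit measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yu showed that Pauli measurements on $\mathcal{O}(10^n\log(1/\delta)/\eps^2)$ copies determine an $n$-qubit state to trace norm error $\eps$ with probability $1-\delta$. We show that confidence is exponentially cheaper than this. Firstly, $\mathcal{O}((10^n+3.25^n\log(1/\delta))/\eps^2)$ copies suffice with the same measurements. Secondly, the sample complexity of tomography with general single-qubit measurements is $\Theta((10^n+3^n\log(1/\delta))/\eps^2)$. The upper bound is nonadaptive and uses six bases per qubit, and the lower bound allows adaptivity. Pauli measurements cannot attain this rate: for them, even with adaptivity, the base $3.25$ cannot be lowered below $3.001$. As an application, we show that quantum overlapping tomography of all $k$-qubit reduced states with single-qubit measurements has sample complexity $\Theta((10^k+3^k\log(\binom nk/\delta))/\eps^2)$ for all $1\le k\le n$.
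\end{abstract}

\maketitle

\section{Introduction}

The cost of \textit{quantum state tomography} depends on the number of qubits $n$, the error $\eps$, and the failure probability $\delta$. The last parameter is often fixed to a constant. It cannot be fixed when many estimates must be correct at once, as happens when all small subsystems of a large device are reconstructed from one data set.

For constant $\delta$, the cost is well understood in the three usual measurement models. Joint measurements on all copies require $\Theta(4^n/\eps^2)$ copies \cite{HHJ,OW}. Measurements on one copy at a time require $\Theta(8^n/\eps^2)$ \cite{KRT,HHJ,CHL}. For measurements on one qubit at a time, Yu \cite{Yu} improved the bound $\mathcal{O}(n12^n/\eps^2)$ of Ref.~\cite{GKKT} and proved that Pauli measurements on
\begin{align}\label{eq:yu}
\mathcal{O}\Big(\frac{10^n\log(1/\delta)}{\eps^2}\Big)
\end{align}
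copies suffice; see also \cite{dGK,ADLY1}. Acharya, Dharmavarapu, Liu and Yu then proved the lower bounds $\Omega(9.118^n/\eps^2)$ for Pauli measurements \cite{ADLY1} and $\Omega(10^n/(\sqrt n\,\eps^2))$ for all single-qubit measurements \cite{ADLY2}, both for constant $\delta$.

To our knowledge, \eqref{eq:yu} is the best dependence on $\delta$ stated for this problem. More can be extracted from work on classical shadows. Random Pauli measurements estimate any observable of operator norm one with variance at most $4^n$ \cite{HKP}. A recent bound in terms of the Hilbert--Schmidt norm, which is sharp for that norm, lowers this to $(2+\sqrt2)^n\approx3.414^n$ \cite[Sec.~10.30.25]{Senge}. Together with Talagrand's inequality, it gives $\mathcal{O}((10^n+(2+\sqrt2)^n\log(1/\delta))/\eps^2)$. Our results improve on this consequence as well.

\textit{Quantum overlapping tomography}, proposed by Cotler and Wilczek \cite{CW}, asks for all $k$-qubit reduced states of an $n$-qubit state. Yu \cite{Yu} obtained the upper bound $\mathcal{O}(10^k\log(\binom nk/\delta)/\eps^2)$ and the lower bound $\Omega(\log(n/\delta)/\eps^2)$, the latter even for joint measurements. The two agree only for constant $k$.

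\subsection{Our results}

A \textit{single-qubit scheme} measures each of $N$ copies with a tensor product of single-qubit POVMs. These may be random and may depend on the outcomes from earlier copies. The scheme is \textit{nonadaptive} if they do not depend on outcomes. It is a \textit{Pauli scheme} if every qubit is measured in the eigenbasis of $X$, $Y$ or $Z$. Throughout, $0<\delta\le1/3$ and $0<\eps\le\eps_0$, where $\eps_0$ is a small universal constant. All implied constants are universal.

\begin{prob}\label{prob:tomo}
From copies of an unknown $n$-qubit state $\rho$, find a state $\hat\rho$ such that $\|\rho-\hat\rho\|_1<\eps$ with probability at least $1-\delta$.
\end{prob}

Our first theorem concerns the measurements used in Ref.~\cite{Yu}.

\begin{thm}\label{thm:pauli}
The following hold for Problem~\ref{prob:tomo}.
\begin{enumerate}
\item[(a)] Nonadaptive Pauli measurements and linear inversion, followed by rounding to a state, solve it with
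\begin{align*}
\mathcal{O}\Big(\frac{10^n+(13/4)^n\log(1/\delta)}{\eps^2}\Big)\quad\text{copies.}
\end{align*}
\item[(b)] Its sample complexity for nonadaptive Pauli schemes is $\Theta((10^n+\kappa_n\log(1/\delta))/\eps^2)$. Here $\kappa_n$ is the ratio given in Definition~\ref{def:kappa}, and $\Omega(3.001^n)\le\kappa_n\le(13/4)^n$.
\item[(c)] Every Pauli scheme, adaptive or not, needs $\Omega((10^n+3.001^n\log(1/\delta))/\eps^2)$ copies.
\end{enumerate}
\end{thm}

Thus $\mathcal{O}(10^n/\eps^2)$ copies, for which \eqref{eq:yu} promises constant confidence, already give failure probability $\exp(-(40/13)^n)$. When other single-qubit bases are allowed, we determine the sample complexity in all three parameters.

\begin{thm}\label{thm:single}
The sample complexity of Problem~\ref{prob:tomo} for single-qubit schemes is
\begin{align*}
\Theta\Big(\frac{10^n+3^n\log(1/\delta)}{\eps^2}\Big).
\end{align*}
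It is attained nonadaptively, by measuring each qubit along a random one of the six axes through the vertices of an icosahedron.
\end{thm}

In particular, the near-optimality of Pauli measurements among single-qubit measurements \cite{ADLY2} does not extend to high confidence. They lose a factor exponential in $n$, although the rate we prove is small.

Secondly, we consider overlapping tomography.

\begin{prob}\label{prob:overlap}
Let $1\le k\le n$. From copies of an unknown $n$-qubit state $\rho$, find states $\hat\rho_S$ such that, with probability at least $1-\delta$, $\|\rho_S-\hat\rho_S\|_1<\eps$ holds for every set $S$ of at most $k$ qubits. Here $\rho_S$ is the reduced state on $S$.
\end{prob}

\begin{thm}\label{thm:overlap}
The sample complexity of Problem~\ref{prob:overlap} for single-qubit schemes is
\begin{align*}
\Theta\Big(\frac{10^k+3^k\log\big(\binom nk/\delta\big)}{\eps^2}\Big).
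\end{align*}
For Pauli schemes, the upper bound holds with $(13/4)^k$ in place of $3^k$, and the lower bound holds with $3.001^k$ in place of $3^k$.
\end{thm}

The tight upper bounds come from the following algorithm. Its parameter $\kappa$ measures the cost of distinguishing two given states with the chosen measurement.

\begin{algorithm}
Measure every qubit of every copy with a fixed POVM, and divide the outcomes into two parts\;
From the first part, compute the linear inversion estimate and its empirical second moments\;
Cover the resulting ellipsoid by a list of $\exp(\mathcal{O}(10^n/\kappa))$ candidates\;
Use the second part to compare the candidates in pairs, and output the state closest to the winner\;
\caption{Tomography by Listing and Selection}
\end{algorithm}

The size of the list is the main point. Selection from $L$ candidates costs $\mathcal{O}(\kappa\log(L/\delta)/\eps^2)$ copies. A net of the whole state space has $\log L=\Omega(4^n)$, so it would lead to $12^n$ at best. Our list is short enough to give $10^n$, and its size does not depend on $\delta$.

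\section{Preliminaries}

We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace, Hilbert--Schmidt and operator norms. On $n$ qubits, $\|A\|_1^2\le2^n\|A\|_2^2$. Logarithms are natural. Rounding a Hermitian estimate to a nearest state in trace norm at most doubles its error.

Let $\vec\sigma=(\sigma_1,\sigma_2,\sigma_3)=(X,Y,Z)$. For a tuple $u=(u_1,\dots,u_n)$ of unit vectors in $\mathbb{R}^3$ and a Hermitian matrix $A$, put
\begin{align*}
A(u)=\tr\Big[A\bigotimes_{i=1}^n(I+u_i\cdot\vec\sigma)\Big].
\end{align*}
For a Pauli string $P$, let $|P|$ be its weight and let $u^P=2^{-n}P(u)$. This is the product, over the qubits with $P_i\ne I$, of the coordinate of $u_i$ named by $P_i$.

Every qubit POVM can be refined to one with elements $(I+u\cdot\vec\sigma)\,\nu(du)$, where $\nu$ is a probability distribution on the unit sphere with mean zero. Refinement loses no information. We therefore identify a product measurement with a product $\mu$ of $n$ such distributions. Its outcome on $\rho$ has law $\rho(u)\mu(du)$. For a Pauli setting $b\in\{1,2,3\}^n$, the distribution $\mu_b$ is uniform on the tuples $(\pm e_{b_1},\dots,\pm e_{b_n})$.

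Two distributions will be used for upper bounds. The first, $\nu_6$, is uniform on $\{\pm e_1,\pm e_2,\pm e_3\}$ and describes a random Pauli basis. The second, $\nu_{12}$, is uniform on the vertices of a regular icosahedron. Both are invariant under $u\mapsto-u$ and have $\E\,uu^T=I/3$. The icosahedron is a spherical $5$-design, so
\begin{align}\label{eq:fourth}
\E_{\nu_{12}}(a\cdot u)^2(r\cdot u)^2=\frac{|a|^2|r|^2+2(a\cdot r)^2}{15}.
\end{align}

\begin{dfn}\label{def:kappa}
For a state $\omega>0$ and a Hermitian matrix $\Delta$, let
\begin{align*}
F_\mu(\Delta|\omega)=\E_{u\sim\mu}\frac{\Delta(u)^2}{\omega(u)},
\qquad
\kappa_n(\nu)=\sup_{\omega>0,\ \Delta\ne0}\frac{\|\Delta\|_1^2}{F_{\nu^n}(\Delta|\omega)}.
\end{align*}
We abbreviate $\kappa_n=\kappa_n(\nu_6)$.
\end{dfn}

The choice $\omega=I/2^n$, $\Delta=Z^{\ot n}/2^n$ shows that $\kappa_n(\nu)\ge3^n$ for $\nu=\nu_6,\nu_{12}$.

\begin{observation}\label{obs:snap}
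Let $R_u=\bigotimes_i\frac12(I+3u_i\cdot\vec\sigma)$ and $f_O(u)=\tr(OR_u)$. For $\nu=\nu_6,\nu_{12}$ and every Hermitian $A$,
\begin{align*}
\E_{\nu^n}[A(u)R_u]=A,\qquad \|R_u\|_1=3^n,\qquad\|R_u\|_2^2=5^n.
\end{align*}
\end{observation}
It suffices to check these on one qubit, where $R_u$ has eigenvalues $2$ and $-1$. The matrix $R_u$ is the usual snapshot \cite{GKKT,HKP}.

\begin{observation}\label{obs:kl}
Fix a single-qubit scheme. Let $\PP_\rho$ be the law of its transcript on $\rho$, and let $\mu_j$ be its measurement on copy $j$. If $\rho'>0$, then
\begin{align}\label{eq:chain}
\KL(\PP_\rho\|\PP_{\rho'})\le\E_{\PP_\rho}\sum_{j=1}^NF_{\mu_j}(\rho-\rho'|\rho').
\end{align}
If the scheme fails with probability at most $\delta$, and no output is correct for both $\rho$ and $\rho'$, then
\begin{align}\label{eq:two}
\KL(\PP_\rho\|\PP_{\rho'})\ge(1-2\delta)\log\frac{1-\delta}{\delta}\ge\frac15\log\frac1\delta.
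\end{align}
If no output is correct for two of $\rho_1,\dots,\rho_M$, then for every state $\rho'$,
\begin{align}\label{eq:fano}
\max_l\KL(\PP_{\rho_l}\|\PP_{\rho'})\ge\frac23\log M-\log2.
\end{align}
\end{observation}
The first statement is the chain rule together with $\KL\le\chi^2$. The second is data processing, and the third is Fano's inequality.

We use Talagrand's inequality in the form given by Klein and Rio.

\begin{lem}\label{lem:tal}
Let $U_1,\dots,U_N$ be independent random elements of a finite set. Let $\mathcal G$ be a class of real functions with $|g|\le B$ and $\frac1N\sum_j\E g(U_j)^2\le v$. Put $V=\sup_{g\in\mathcal G}|\frac1N\sum_j(g(U_j)-\E g(U_j))|$. For $t>0$, with probability at least $1-e^{-t}$,
\begin{align*}
V\le2\,\E V+\sqrt{2vt/N}+8Bt/N.
\end{align*}
\end{lem}
\begin{proof}
Put $V'=NV/(2B)$ and $w=Nv/(4B^2)+2\E V'$. Theorem 1.1(c) of Ref.~\cite{KR} gives $\Pr(V'\ge\E V'+x)\le\exp(-x^2/(2w+3x))$. Take $x=\sqrt{2wt}+3t$ and use $2\sqrt{t\,\E V'}\le\E V'+t$.
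\end{proof}

The last tool controls random sums of Pauli strings. It plays the same role here as Theorem 5.2 does in Ref.~\cite{ADLY2}.

\begin{lem}\label{lem:norm}
There is a universal $K\ge1$ with the following property. Suppose that real weights on the $n$-qubit Pauli strings satisfy $\sum_Pw_P^2=1$ and $w_P^2\le9\cdot3^{-n}$. For independent uniform signs $z_P$, we have $\|\sum_Pz_Pw_PP\|\le K$ with probability at least $0.9$.
\end{lem}
\begin{proof}
For Hermitian $d\times d$ matrices $A_i$ and independent standard Gaussians $g_i$, Ref.~\cite[Eq.~(1.11)]{BBvH} states that
\begin{align*}
\E\Big\|\sum_ig_iA_i\Big\|=\mathcal{O}\Big(\Big\|\sum_iA_i^2\Big\|^{1/2}+v\,(\log d)^{3/2}\Big),\qquad v^2=\sup_{\|M\|_2\le1}\sum_i|\tr A_iM|^2.
\end{align*}
For $A_P=w_PP$ the first term is $1$, and $v^2\le9(2/3)^n$. So the expectation is $\mathcal{O}(1)$. By Jensen's inequality, replacing Gaussians by signs costs at most a factor $\sqrt{\pi/2}$. Markov's inequality finishes the proof.
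\end{proof}

We set $\eps_0=1/(200(K+2)^2)$. This restriction is needed only for lower bounds. The upper bounds hold for all $\eps\le1$.

\section{Quantum Tomography with Pauli Measurements}

\subsection{Linear Inversion Upper Bound}

We begin with the variance of a single snapshot.

\begin{lem}\label{lem:134}
For every $n$-qubit state $\rho$ and Hermitian $O$,
\begin{align*}
\E_{\nu_6^n}[\rho(u)f_O(u)^2]\le(13/4)^n\|O\|^2.
\end{align*}
Consequently $\kappa_n\le(13/4)^n$.
\end{lem}
\begin{proof}
The left side is $\tr[\rho\,Q_n(O)]$, where $Q_n(O)=\E_{\nu_6^n}[f_O(u)^2\bigotimes_i(I+u_i\cdot\vec\sigma)]$. Consider the completely positive qubit map
\begin{align*}
\Lambda(B)=\tfrac14B+\tfrac32\tr(B)\,I,\qquad\Lambda(I)=\tfrac{13}4I.
\end{align*}
We prove by induction that $Q_n(O)\le\Lambda^{\ot n}(O^2)$. The case $n=0$ is trivial.

Write $O=A+W$ with $A=I\ot A_0$ and $W=\sum_{j=1}^3\sigma_j\ot A_j$. For $u_1=\pm e_j$ put $O_{u_1}=A_0\pm3A_j$, so that $f_O(u)=f_{O_{u_1}}(u_2,\dots,u_n)$. Direct expansion gives
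\begin{align*}
\E_{u_1}[(I+u_1\cdot\vec\sigma)\ot O_{u_1}^2]&=A^2+AW+WA+3\sum_{j=1}^3I\ot A_j^2,\\
(\Lambda\ot\mathrm{id})(O^2)&=\tfrac14(A+W)^2+3A^2+3\sum_{j=1}^3I\ot A_j^2.
\end{align*}
The second line minus the first is $\frac14(W-3A)^2\ge0$. By the induction hypothesis and complete positivity,
\begin{align*}
Q_n(O)=\E_{u_1}[(I+u_1\cdot\vec\sigma)\ot Q_{n-1}(O_{u_1})]
\le(\mathrm{id}\ot\Lambda^{\ot(n-1)})\Big(\E_{u_1}[(I+u_1\cdot\vec\sigma)\ot O_{u_1}^2]\Big)
\le\Lambda^{\ot n}(O^2).
\end{align*}
The first claim follows from $O^2\le\|O\|^2I$.

For the second claim, let $O=\mathrm{sign}(\Delta)$. By Observation~\ref{obs:snap} and the Cauchy--Schwarz inequality,
\begin{align*}
\|\Delta\|_1^2=\big(\E_{\nu_6^n}[f_O(u)\Delta(u)]\big)^2\le\E_{\nu_6^n}[\omega(u)f_O(u)^2]\;F_{\nu_6^n}(\Delta|\omega).
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pauli}(a)]
Either choose the $N$ settings independently and uniformly, or use each setting $N/3^n$ times. Let $\bar R$ be the average of the snapshots. In the second case $\bar R$ is exactly the estimator of Ref.~\cite{Yu}. In both cases $\E\bar R=\rho$, and independence gives, as in that work,
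\begin{align}\label{eq:mean}
\big(\E\|\bar R-\rho\|_1\big)^2\le2^n\,\E\|\bar R-\rho\|_2^2\le10^n/N.
\end{align}
Apply Lemma~\ref{lem:tal} to $\{f_O:\|O\|\le1\}$, for which $V=\|\bar R-\rho\|_1$. We may take $B=3^n$ by Observation~\ref{obs:snap} and $v=(13/4)^n$ by Lemma~\ref{lem:134}. With $t=\log(1/\delta)$, with probability at least $1-\delta$,
\begin{align*}
\|\bar R-\rho\|_1\le2\sqrt{\frac{10^n}N}+\sqrt{\frac{2(13/4)^nt}N}+\frac{8\cdot3^nt}N.
\end{align*}
This is less than $\eps/2$ when $N\ge100(10^n+(13/4)^nt)/\eps^2$.
\end{proof}

\subsection{Listing and Selection Upper Bound}

We now analyze Algorithm 1. The analysis covers both of our measurements.

\begin{prop}\label{prop:upper}
Let $\nu\in\{\nu_6,\nu_{12}\}$ and $\kappa=\kappa_n(\nu)$. Problem~\ref{prob:tomo} can be solved by measuring $\mathcal{O}((10^n+\kappa\log(1/\delta))/\eps^2)$ copies with $\nu^n$.
\end{prop}

Linear inversion may have variance larger than $\kappa$ in some directions, and these directions depend on $\rho$. The next lemma shows that the data reveal them, and that few guesses are needed to correct the error along them. Its last step is the standard proof of the dual Sudakov inequality \cite[Sec.~3.3]{LT}.

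\begin{lem}\label{lem:list}
Let $\kappa\ge3^n$, $0<\eta\le1/24$, $t>0$ and $N\ge(10^n+\kappa t)/\eta^2$. From $N$ outcomes of $\nu^n$ on $\rho$, one can compute a list of at most $2\exp(4\cdot10^n/\kappa)$ Hermitian matrices. With probability at least $1-2e^{-t}$, one of them is within $12\eta$ of $\rho$ in trace norm.
\end{lem}
\begin{proof}
Let $R_1,\dots,R_N$ be the snapshots and $\bar R$ their average. For Hermitian $O$ put
\begin{align*}
v(O)=\E_{\nu^n}[\rho(u)f_O(u)^2],\qquad\hat v(O)=\frac1N\sum_j(\tr OR_j)^2.
\end{align*}
Let $\mathcal A=\{O:\|O\|\le1,\ v(O)\le\kappa\}$. This set is used only in the analysis.

\textit{Step 1: two uniform estimates.} For $O\in\mathcal A$ we have $|f_O|\le3^n\le\kappa$. Lemma~\ref{lem:tal} with $B=v=\kappa$, together with \eqref{eq:mean}, gives
\begin{align}\label{eq:first}
\sup_{O\in\mathcal A}|\tr O(\rho-\bar R)|\le2\eta+\sqrt2\,\eta+8\eta^2\le4\eta
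\end{align}
with probability at least $1-e^{-t}$.

The functions $f_O^2/\kappa$ are bounded pointwise by $|f_O|$, so the same $B$ and $v$ apply to them. The map $x\mapsto x^2/\kappa$ vanishes at $0$ and is $2$-Lipschitz on $[-\kappa,\kappa]$. Let $s_j$ be independent uniform signs. Symmetrization and the contraction principle \cite[Thm.~4.12]{LT} each cost a further factor $2$, and give
\begin{align*}
\E\sup_{O\in\mathcal A}\frac{|\hat v(O)-v(O)|}{\kappa}\le8\,\E\Big\|\frac1N\sum_js_jR_j\Big\|_1\le8\sqrt{10^n/N}\le8\eta.
\end{align*}
Hence, with probability at least $1-e^{-t}$,
\begin{align}\label{eq:second}
\sup_{O\in\mathcal A}\frac{|\hat v(O)-v(O)|}{\kappa}\le16\eta+\sqrt2\,\eta+8\eta^2\le\frac34.
\end{align}

\textit{Step 2: an ellipsoid near $\rho$.} Assume \eqref{eq:first} and \eqref{eq:second}. Suppose that $\|O\|\le1$ and $\lambda=\sqrt{v(O)/\kappa}>1$. Then $O/\lambda\in\mathcal A$ and $v(O/\lambda)=\kappa$. By \eqref{eq:second}, $\hat v(O/\lambda)\ge\kappa/4$, that is, $\lambda\le2\sqrt{\hat v(O)/\kappa}$. By \eqref{eq:first}, $\tr O(\rho-\bar R)\le4\eta\lambda$. Combining this with the case $O\in\mathcal A$ and using homogeneity, we get for every Hermitian $O$
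\begin{align}\label{eq:support}
\tr O(\rho-\bar R)\le4\eta\|O\|+8\eta\sqrt{\hat v(O)/\kappa}.
\end{align}
Define a linear map on $\mathbb{R}^N$ by $\Phi z=(\kappa N)^{-1/2}\sum_jz_jR_j$. The right side of \eqref{eq:support} is the support function of the compact convex set $\{4\eta A+8\eta\Phi z:\|A\|_1\le1,\ |z|\le1\}$. So $\rho-\bar R$ belongs to this set. In other words,
\begin{align}\label{eq:ell}
\|\rho-\bar R-8\eta\Phi z\|_1\le4\eta\quad\text{for some }z\text{ with }|z|\le1.
\end{align}

\textit{Step 3: covering the ellipsoid.} Choose a maximal family $z_1,\dots,z_L$ in the Euclidean unit ball with $\|\Phi(z_i-z_j)\|_1>1$ for $i\ne j$. The list consists of the matrices $\bar R+8\eta\Phi z_l$. By maximality and \eqref{eq:ell}, one of them is within $12\eta$ of $\rho$.

We bound $L$ for arbitrary fixed data. Put $D=10^n/\kappa$. A standard Gaussian vector $g$ satisfies $\E\|\Phi g\|_1^2\le2^n\E\|\Phi g\|_2^2=D$. So the symmetric set $\mathcal C=\{y:\|\Phi y\|_1\le\sqrt{2D}\}$ has Gaussian measure at least $1/2$. By symmetry,
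\begin{align*}
\Pr(g\in x+\mathcal C)=e^{-|x|^2/2}\,\E[\mathbf 1_{\mathcal C}(g)\cosh(x\cdot g)]\ge\tfrac12e^{-|x|^2/2}.
\end{align*}
The sets $2\sqrt{2D}\,z_l+\mathcal C$ are disjoint, and each has measure at least $\frac12e^{-4D}$. Therefore $L\le2e^{4D}$.
\end{proof}

To compare candidates we need better estimators than $f_O$. They come from the duality between two-point lower bounds and linear estimation, which is familiar in statistics \cite{JN,PW}.

\begin{lem}\label{lem:dual}
Let $\kappa=\kappa_n(\nu)$, and let $O$ be Hermitian with $\|O\|\le1$. There is a real function $f$ such that, for every state $\rho$,
\begin{align*}
\E_{\nu^n}[\rho(u)f(u)]=\tr O\rho,\qquad\E_{\nu^n}[\rho(u)f(u)^2]\le2\kappa.
\end{align*}
\end{lem}
\begin{proof}
Let $\mathcal F$ be the affine space of functions satisfying the first condition for all states. Fix $\rho$ and put $\omega=\frac23\rho+\frac13I/2^n$. Give the Hermitian matrices the Euclidean norm $F_{\nu^n}(\cdot|\omega)^{1/2}$. By the definition of $\kappa$, the functional $\Delta\mapsto\tr O\Delta$ has norm at most $\sqrt\kappa$. Let $A$ be the matrix that represents it, and put $f(u)=A(u)/\omega(u)$. Then $f\in\mathcal F$ and
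\begin{align*}
\E_{\nu^n}[\rho(u)f(u)^2]\le\tfrac32F_{\nu^n}(A|\omega)\le\tfrac32\kappa.
\end{align*}
The left side is continuous, linear in $\rho$ and convex in $f$. The states form a compact convex set. Sion's minimax theorem therefore gives $\inf_{f\in\mathcal F}\max_\rho\E_{\nu^n}[\rho(u)f(u)^2]\le\frac32\kappa<2\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Put $\eta=\eps/80$ and $t=\log(3/\delta)$. Let $B_1,\dots,B_L$ be the list of Lemma~\ref{lem:list}. We select from it by the minimum distance rule of Yatracos \cite{Yat}.

For each pair $i,j$, apply Lemma~\ref{lem:dual} to $O_{ij}=\mathrm{sign}(B_i-B_j)$ to get $f_{ij}$. Take $\lceil8(t+2\log L)\rceil$ groups of $\lceil8\kappa/\eta^2\rceil$ fresh outcomes. By the bound on $L$, a fixed supply of $\mathcal{O}((10^n+\kappa t)/\eta^2)$ copies is enough. Let $o_{ij}$ be the median of the group averages of $f_{ij}$.

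By Chebyshev's inequality, each average is within $\eta$ of $\tr O_{ij}\rho$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, $|o_{ij}-\tr O_{ij}\rho|\le\eta$ for all $i,j$ with probability at least $1-e^{-t}$.

Choose $l$ to minimize the score $\max_{i,j}|\tr O_{ij}B_l-o_{ij}|$. With probability at least $1-3e^{-t}=1-\delta$, some $B_m$ is within $12\eta$ of $\rho$ and has score at most $13\eta$. Then $B_l$ also has score at most $13\eta$, so
\begin{align*}
\|B_l-B_m\|_1=\tr O_{lm}(B_l-B_m)\le26\eta.
\end{align*}
Thus $\|B_l-\rho\|_1\le38\eta$. After rounding, the error is at most $76\eta<\eps$.
\end{proof}

\subsection{Pauli Measurement Lower Bounds}

We first turn a direction with small $F_\mu$ into two states that are hard to distinguish.

\begin{lem}\label{lem:pair}
Let $\omega>0$ be a state and $\|\Delta\|_1=1$. Suppose that $F_\mu(\Delta|\omega)\le1/2$ for at least one $\mu$. Then there are states $\rho_0,\rho_1>0$ with $\|\rho_0-\rho_1\|_1=2\eps$ such that
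\begin{align*}
F_\mu(\rho_0-\rho_1|\rho_1)\le128\,\eps^2F_\mu(\Delta|\omega)\quad\text{for every }\mu.
\end{align*}
\end{lem}
\begin{proof}
Put $\Delta'=\Delta-(\tr\Delta)\omega$. For every $\mu$ we have $0\le F_\mu(\Delta'|\omega)=F_\mu(\Delta|\omega)-(\tr\Delta)^2$. Hence $|\tr\Delta|\le3/4$, and $a=\|\Delta'\|_1\ge1/4$. Let
\begin{align*}
\rho_0=\frac12\Big(\omega+\frac{|\Delta'|}a\Big),\qquad\rho_1=\rho_0+\frac{2\eps\Delta'}a.
\end{align*}
Both have trace one. Since $\eps\le1/4$, both are at least $\omega/2$. So $F_\mu(\rho_0-\rho_1|\rho_1)\le2(2\eps/a)^2F_\mu(\Delta'|\omega)$.
\end{proof}

At the maximally mixed state, the ratio in Definition~\ref{def:kappa} is at most $3^n$. To exceed this value we correlate pairs of qubits along the direction $(1,1,1)$, which all three Pauli bases see in the same way. Put
\begin{align*}
\beta_n=64n^2\Big(\frac{136}{1225}\Big)^{\lfloor n/2\rfloor}.
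\end{align*}
Since $1225/136>9.007>3.001^2$, we have $n\beta_n=\mathcal{O}(3.001^{-n})$.

\begin{lem}\label{lem:gadget}
For $n\ge2$ there are a state $\omega>0$ and a Hermitian $\Delta$ with $\|\Delta\|_1=1$ such that $F_{\mu_b}(\Delta|\omega)\le\beta_n$ for every Pauli setting $b$.
\end{lem}
\begin{proof}
\textit{Two qubits.} Complete $(1,1,1)/\sqrt3$ to an orthonormal basis of $\mathbb{R}^3$. Let $H=(X+Y+Z)/\sqrt3$, $H'$ and $H''$ be the corresponding observables. Put
\begin{align*}
\Pi=H\ot H,\qquad C_1=\tfrac12(H'\ot H'+H''\ot H''),\qquad C_2=\tfrac12(H'\ot H''-H''\ot H').
\end{align*}
The matrices $C_1,C_2$ are traceless and anticommute. They satisfy $C_a^2=(I-\Pi)/2$ and $\Pi C_a=C_a\Pi=-C_a$. Define
\begin{align*}
\omega_2=\frac14\Big(I+\frac\Pi2\Big),\quad
\tau_2=\frac14\Big(I+\frac\Pi{35}\Big),\quad
G_0=\frac{I+33\Pi}{34},\quad
G_a=\frac{\sqrt{66}}{34}C_a\quad(a=1,2).
\end{align*}
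Each $G_a$ commutes with $\tau_2$. Using $32^2+2\cdot66=34^2$ on the eigenspace $\Pi=-1$, we find
\begin{align}\label{eq:G}
G_0^2+G_1^2+G_2^2=I,\qquad\tr(\tau_2G_aG_{a'})=0\quad(a\ne a').
\end{align}
Moreover, $\tau_2G_0=(2I+34\Pi)/140$ and $\tau_2G_a=\sqrt{66}\,C_a/140$ for $a=1,2$.

Let $u$ be a two-qubit Pauli outcome, and let $s=\pm1$ be the product of its two signs. Each $u_i$ has component $\pm1/\sqrt3$ along $(1,1,1)/\sqrt3$, and its orthogonal component has squared length $2/3$. So, in every setting,
\begin{align*}
\Pi(u)=\frac{4s}3,\qquad C_1(u)^2+C_2(u)^2=\frac{16}9,\qquad\omega_2(u)=1+\frac s6.
\end{align*}
It follows that $\sum_{a=0}^2(\tau_2G_a)(u)^2=q(s)$, where $q(s)=((6+34s)^2+66)/105^2$, and
\begin{align}\label{eq:gain}
\frac12\sum_{s=\pm1}\frac{q(s)}{1+s/6}=\frac{1428+1020}{2\cdot105^2}=\frac{136}{1225}<\frac19.
\end{align}

\textit{Many qubits.} Let $n=2m$. With independent uniform signs $z_x$, put
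\begin{align*}
\omega=\omega_2^{\ot m},\qquad\tau=\tau_2^{\ot m},\qquad
G=\sum_{x\in\{0,1,2\}^m}z_x\,G_{x_1}\ot\cdots\ot G_{x_m},\qquad\Delta_0=\tau G.
\end{align*}
The matrix $\Delta_0$ is Hermitian because $\tau$ and $G$ commute.

For Hermitian $d\times d$ matrices with $\sum_xA_x^2=I$, one has $\Pr(\|\sum_xz_xA_x\|\ge y)\le2de^{-y^2/2}$ \cite{Tropp}. By \eqref{eq:G}, $\|G\|^2\le8n$ except with probability $2\cdot2^ne^{-4n}$.

For a Pauli outcome $u$ with pair signs $s_1,\dots,s_m$, the number $\Delta_0(u)$ is a linear combination of the $z_x$ with variance $\prod_jq(s_j)$. By Hoeffding's inequality, $\Delta_0(u)^2\le8n\prod_jq(s_j)$ for all $6^n$ outcomes, except with probability $2\cdot6^ne^{-4n}$. The two exceptional probabilities sum to less than one. Fix signs for which both bounds hold.

Under any $\mu_b$ the $s_j$ are independent and uniform, so \eqref{eq:gain} gives $F_{\mu_b}(\Delta_0|\omega)\le8n(136/1225)^m$. By \eqref{eq:G}, $\tr(\Delta_0G)=\tr(\tau G^2)=1$, so $\|\Delta_0\|_1^2\ge1/(8n)$. Take $\Delta=\Delta_0/\|\Delta_0\|_1$. For odd $n$, tensor the matrices $\omega$ and $\Delta$ for $n-1$ qubits with $I/2$.
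\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pauli}(b) and (c)]
The quantity $F_{\nu_6^n}$ is the average of the $F_{\mu_b}$. So Lemma~\ref{lem:gadget} gives $\kappa_n\ge1/\beta_n=\Omega(3.001^n)$. Lemma~\ref{lem:134} and Proposition~\ref{prop:upper} give the upper bounds in (b). Proposition~\ref{prop:lower} below supplies the term $10^n/\eps^2$ in both lower bounds. It remains to prove the terms containing $\delta$.

For (b), choose $\omega,\Delta$ with $\|\Delta\|_1=1$ and $F_{\nu_6^n}(\Delta|\omega)\le3/(2\kappa_n)\le1/2$. Let $\rho_0,\rho_1$ come from Lemma~\ref{lem:pair}. Conjugate both states by $U=\bigotimes_iU_i$, where the $U_i$ are independent uniform powers of the gate that permutes $X,Y,Z$ cyclically. This turns any fixed setting into a uniform one. In a nonadaptive scheme the law of the settings does not depend on the state. Averaging \eqref{eq:chain} and \eqref{eq:two} over $U$ therefore gives
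\begin{align*}
\tfrac15\log(1/\delta)\le NF_{\nu_6^n}(\rho_0-\rho_1|\rho_1)\le192N\eps^2/\kappa_n.
\end{align*}

For (c), suppose that $\beta_n\le1/2$, and apply Lemma~\ref{lem:pair} to the matrices of Lemma~\ref{lem:gadget}. The resulting bound holds for every setting. So $\frac15\log(1/\delta)\le128N\eps^2\beta_n$ even for adaptive schemes. The finitely many remaining $n$ are covered by Proposition~\ref{prop:lower}.
\end{proof}

\section{Quantum Tomography with Single-Qubit Measurements}

In this section we prove Theorem~\ref{thm:single}.

\subsection{Icosahedral Measurement Upper Bound}

By Proposition~\ref{prop:upper}, it suffices to compute $\kappa_n(\nu_{12})$. It is known that overcomplete measurements benefit from estimators adapted to the state \cite{Zhu,Fischer}, and the Platonic measurements have been studied from this viewpoint \cite{Zhu,Melegari,YXZ}. We need the following worst-case statement.

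\begin{lem}\label{lem:ico}
$\kappa_n(\nu_{12})=3^n$.
\end{lem}
\begin{proof}
Start with one qubit, where $\omega(u)=1+r\cdot u$ and $\Delta(u)=a_0+a\cdot u$. Expectations are over $\nu_{12}$. Put
\begin{align*}
s=a\cdot r,\qquad h(u)=(a\cdot u)(r\cdot u)-s/3,\qquad f(u)=a_0+3a\cdot u-3h(u).
\end{align*}
The function $h$ is even and has mean zero, so $\E[f(u)\Delta(u)]=a_0^2+|a|^2$. By \eqref{eq:fourth}, $9\E h^2=\frac35|a|^2|r|^2+\frac15s^2\ge\frac45s^2$. Separating even and odd parts gives
\begin{align*}
\E f^2=a_0^2+3|a|^2+9\E h^2,\qquad
\E[(r\cdot u)f^2]=6\,\E[(h+s/3)(a_0-3h)]=2a_0s-18\E h^2.
\end{align*}
Since $2a_0s-\frac45s^2\le\frac54a_0^2$, their sum satisfies $\E[\omega(u)f(u)^2]\le3(a_0^2+|a|^2)$. Now apply the Cauchy--Schwarz inequality and rescale $\omega$. For every positive definite $2\times2$ matrix $\omega$, we obtain
\begin{align}\label{eq:one}
\E\frac{\Delta(u)^2}{\omega(u)}\ge\frac1{3\tr\omega}\sum_{Q\in\{I,X,Y,Z\}}(\tr Q\Delta)^2.
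\end{align}

For $n$ qubits, fix $u_1,\dots,u_{n-1}$, apply \eqref{eq:one} in the variable $u_n$, and then average. With $\Delta_Q=\tr_n[(I\ot Q)\Delta]$, this gives
\begin{align*}
F_{\nu_{12}^n}(\Delta|\omega)\ge\frac13\sum_QF_{\nu_{12}^{n-1}}(\Delta_Q|\tr_n\omega).
\end{align*}
By induction,
\begin{align*}
F_{\nu_{12}^n}(\Delta|\omega)\ge3^{-n}\sum_P(\tr P\Delta)^2=3^{-n}2^n\|\Delta\|_2^2\ge3^{-n}\|\Delta\|_1^2.
\end{align*}
Hence $\kappa_n(\nu_{12})\le3^n$. The reverse inequality was noted after Definition~\ref{def:kappa}.
\end{proof}

\subsection{Single-Qubit Measurement Lower Bound}

For a tight result we need the bound of Ref.~\cite{ADLY2} without its factor $\sqrt n$, so we include a proof. It follows the Assouad argument of Refs.~\cite{ADLY1,ADLY2}, with weights on the Pauli strings in place of a cutoff.

\begin{prop}\label{prop:lower}
Every single-qubit scheme for Problem~\ref{prob:tomo} uses $N=\Omega((10^n+3^n\log(1/\delta))/\eps^2)$ copies.
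\end{prop}
\begin{proof}
\textit{The second term.} Let $\rho_0=I/2^n$ and $\rho_P=(I+2\eps P)/2^n$ for $P\in\{X,Y,Z\}^{\ot n}$. Then $\|\rho_0-\rho_P\|_1=2\eps$ and $F_\mu(\rho_0-\rho_P|\rho_P)\le8\eps^2\E_\mu(u^P)^2$. Over these $3^n$ strings, $\sum_P(u^P)^2=1$ for every $u$. The expectation in \eqref{eq:chain} is under $\PP_{\rho_0}$ for all $P$. Averaging over $P$ and using \eqref{eq:two} gives $\frac15\log(1/\delta)\le8N\eps^23^{-n}$.

\textit{The first term.} Now let $P$ range over all nonidentity strings. For a sign vector $z$ put
\begin{align*}
w_P^2=\frac{3^{|P|}}{10^n-1},\qquad W_z=\sum_Pz_Pw_PP,\qquad\rho_z=\frac{I+\theta W_z}{2^n},\qquad\theta=100(K+2)\eps.
\end{align*}
We have $\sum_Pw_P^2=1$ and $w_P^2\le3^{-n}$. For every $u$,
\begin{align}\label{eq:ten}
\sum_Pw_P^4(u^P)^2=\frac{\prod_i(1+9|u_i|^2)-1}{(10^n-1)^2}=\frac1{10^n-1}.
\end{align}
Let $\mathcal Z=\{z:\|W_z\|\le K+2\}$ and $\mathcal Z_0=\{z:\|W_z\|\le K\}$. For $z\in\mathcal Z$, the choice of $\eps_0$ makes $\rho_z$ a state with $\rho_z\ge I/2^{n+1}$. By Lemma~\ref{lem:norm}, $\mathcal Z_0$ contains at least a $0.9$ fraction of all sign vectors.

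Let $\hat z\in\mathcal Z$ minimize $\|\hat\rho-\rho_{\hat z}\|_1$. If $z\in\mathcal Z$ and the scheme succeeds on $\rho_z$, then $\|\rho_z-\rho_{\hat z}\|_1\le2\eps$. Hence
\begin{align*}
4\sum_{P:\hat z_P\ne z_P}w_P^2=2^{-n}\|W_z-W_{\hat z}\|_2^2\le\|W_z-W_{\hat z}\|\cdot\frac{2\eps}\theta\le0.04.
\end{align*}
Put $e_P(z)=\PP_{\rho_z}(\hat z_P\ne z_P)$ for $z\in\mathcal Z$, and $e_P(z)=0$ otherwise. Then $\sum_Pw_P^2e_P(z)\le1/3+0.01<0.35$ for every $z$.

Let $z\in\mathcal Z_0$, and let $z\oplus P$ be $z$ with the sign at $P$ flipped. This vector lies in $\mathcal Z$, and $F_\mu(\rho_z-\rho_{z\oplus P}|\rho_{z\oplus P})\le8\theta^2w_P^2\E_\mu(u^P)^2$. By \eqref{eq:chain} and \eqref{eq:ten},
\begin{align*}
\sum_Pw_P^2\,\KL(\PP_{\rho_z}\|\PP_{\rho_{z\oplus P}})\le x:=\frac{8N\theta^2}{10^n-1}.
\end{align*}
The sum $e_P(z)+e_P(z\oplus P)$ is at least one minus the total variation distance between the two transcripts. So Pinsker's and Jensen's inequalities give
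\begin{align*}
\sum_Pw_P^2\big(e_P(z)+e_P(z\oplus P)\big)\ge1-\sqrt{x/2}\qquad(z\in\mathcal Z_0).
\end{align*}
The left side is nonnegative, and its average over all sign vectors is at most $0.7$. Thus $0.9(1-\sqrt{x/2})\le0.7$, which gives $N=\Omega(10^n/\eps^2)$.
\end{proof}

Proposition~\ref{prop:upper}, Lemma~\ref{lem:ico} and Proposition~\ref{prop:lower} together prove Theorem~\ref{thm:single}.

\section{Quantum Overlapping Tomography}

In this section we prove Theorem~\ref{thm:overlap}.

The upper bounds use the reduction of Ref.~\cite{Yu}. Measure every copy with $\nu^n$. For each set $S$ of size $k$, the outcomes restricted to $S$ are independent outcomes of $\nu^k$ on $\rho_S$. Apply Theorem~\ref{thm:single}, or Theorem~\ref{thm:pauli}(a) with random settings, with failure probability $\delta/\binom nk$. A union bound covers all such $S$, and partial traces give the smaller sets.

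\subsection{Single-Qubit Measurement Lower Bound}

A scheme for Problem~\ref{prob:overlap} also learns a $k$-qubit state, since one can simulate $n-k$ further maximally mixed qubits. Proposition~\ref{prop:lower} therefore gives
\begin{align}\label{eq:base}
N=\Omega\big((10^k+3^k\log(1/\delta))/\eps^2\big).
\end{align}
For the term $3^k\log\binom nk$, we hide a perturbation on an unknown set. We need a perturbation that is hard for every product measurement, because an adaptive scheme might otherwise find a good basis for it.

\begin{lem}\label{lem:hide}
Let $k\ge3$ and $w^{-2}=3^{k-2}\binom k2$. There are signs $z_P$ such that the $k$-qubit matrix $W=w\sum_{|P|=k-2}z_PP$ satisfies $\|W\|\le K$ and
\begin{align*}
\E_\mu\big(2^{-k}W(u)\big)^2\le1440\cdot3^{-k}\quad\text{for every product measurement }\mu.
\end{align*}
\end{lem}
\begin{proof}
Choose the signs at random. By Lemma~\ref{lem:norm}, $\|W\|\le K$ with probability at least $0.9$.

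For a pair $T$ of qubits, let $\xi_T(u)=\sum z_Pu^P$, summed over the strings that are the identity exactly on $T$. Then $2^{-k}W(u)=w\sum_T\xi_T(u)$. The function $\xi_T$ is linear in each $u_i$ with $i\notin T$. If $T\ne T'$, some $u_i$ occurs in exactly one of $\xi_T$ and $\xi_{T'}$, so $\E_\mu\xi_T\xi_{T'}=0$. Let $M$ be the maximum over $u$ of the Euclidean norm of $\xi(u)=(\xi_T(u))_T$. It suffices to show that $M^2\le160\binom k2$.

For fixed $u$, the $\xi_T(u)$ are independent. Each is a linear combination of signs with variance one, so $\E e^{\xi_T(u)^2/4}\le\sqrt2$. Hence
\begin{align*}
\Pr\Big(|\xi(u)|^2>40\tbinom k2\Big)\le e^{-9.5\binom k2}.
\end{align*}
Take a $1/(2k)$-net of the sphere with at most $(1+4k)^3$ points. Its $k$-th power has at most $e^{8\binom k2}$ points when $k\ge3$. So $|\xi(u)|^2\le40\binom k2$ on the whole product net with probability at least $1-e^{-4.5}$.

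By linearity, moving one $u_i$ a distance $d$ changes $\xi(u)$ by at most $dM$. Therefore $M\le(40\binom k2)^{1/2}+M/2$, as required. The two events have a common outcome.
\end{proof}

For $k\le2$ take $W=Z^{\ot k}$, which satisfies the same two bounds. For a set $S$ of size $k$, let $W_S$ be $W$ acting on $S$, and put
\begin{align*}
\rho^{(S)}=\frac{I+\theta W_S}{2^n},\qquad\theta=6K\eps.
\end{align*}
These are states since $\eps\le\eps_0$.

Let $S\ne S'$. If $k\ge3$, at most $k-1$ of the $\binom k2$ supports occurring in $W_S$ lie in $S'$. So $2^{-n}\tr(W_SW_{S'})\le2/k\le2/3$. If $k\le2$, this trace is zero. In both cases $\tr W_S(\rho^{(S)}-\rho^{(S')})\ge\theta/3$. The two reduced states on $S$ are therefore at distance at least $\theta/(3K)=2\eps$, and no output is correct for both.

Apply \eqref{eq:chain} and \eqref{eq:fano} with $\rho'=I/2^n$. We get
\begin{align*}
\frac23\log\binom nk-\log2\le1440\,N\theta^23^{-k}.
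\end{align*}
Combining this with \eqref{eq:base}, which absorbs the term $\log2$, proves the lower bound.

\subsection{Pauli Measurement Lower Bound}

For bounded $k$ the claim follows from the previous subsection, so assume $\beta_k\le1/2$. Let $\rho_0,\rho_1$ be the $k$-qubit states given by Lemmas~\ref{lem:pair} and~\ref{lem:gadget}. Form $J=\lfloor n/k\rfloor$ disjoint blocks of $k$ qubits, and leave the remaining qubits maximally mixed. Let $\rho'$ carry $\rho_1$ on every block. Let $\rho^{(j)}$ be the same state with $\rho_0$ on block $j$.

No output is correct for two of these $J+1$ states. By \eqref{eq:chain}, every Pauli scheme has $\KL(\PP_{\rho^{(j)}}\|\PP_{\rho'})\le128N\eps^2\beta_k$. Now \eqref{eq:two} and \eqref{eq:fano} give $N\eps^2\beta_k=\Omega(\log(J/\delta))$. Since $\log\binom nk\le k\log(2eJ)$ and $k\beta_k=\mathcal{O}(3.001^{-k})$, we obtain
\begin{align*}
N=\Omega\Big(\frac{3.001^k\log\big(\binom nk/\delta\big)}{\eps^2}\Big).
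\end{align*}
Together with \eqref{eq:base}, this completes the proof of Theorem~\ref{thm:overlap}.

\section{Discussion}

For single-qubit schemes, the sample complexities of state tomography and overlapping tomography are now known up to universal constants in all parameters. In overlapping tomography, the cost $10^k/\eps^2$ is paid once, and the logarithm of the number of subsystems is multiplied only by $3^k/\eps^2$.

For nonadaptive Pauli schemes, Theorem~\ref{thm:pauli}(b) reduces state tomography to the sequence $\kappa_n$. Tensor products show that $\kappa_{m+n}\ge\kappa_m\kappa_n$, so $\lim_n\kappa_n^{1/n}$ exists. We have shown that it lies between $3.001$ and $3.25$, but we have not determined it. The proof of Lemma~\ref{lem:134} also shows that the worst-case squared Pauli shadow norm of Ref.~\cite{HKP}, over observables of operator norm one, lies between $\kappa_n$ and $(13/4)^n$. In particular it is not $\mathcal{O}(3^n)$.

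The estimator in Theorem~\ref{thm:pauli}(a) runs in time polynomial in the number of copies. Algorithm 1 does not, because its list can be doubly exponential in $n$. We leave open whether the rate of Theorem~\ref{thm:single} can be attained efficiently.

\begin{thebibliography}{99}

\bibitem{HHJ} J. Haah, A. W. Harrow, Z. Ji, X. Wu, and N. Yu, Sample-optimal tomography of quantum states, IEEE Trans. Inf. Theory \textbf{63}, 5628 (2017).

\bibitem{OW} R. O'Donnell and J. Wright, Efficient quantum tomography, in \textit{Proc. STOC} (2016).

\bibitem{KRT} R. Kueng, H. Rauhut, and U. Terstiege, Low rank matrix recovery from rank one measurements, Appl. Comput. Harmon. Anal. \textbf{42}, 88 (2017).

\bibitem{CHL} S. Chen, B. Huang, J. Li, A. Liu, and M. Sellke, When does adaptivity help for quantum state learning?, in \textit{Proc. FOCS} (2023).

\bibitem{Yu} N. Yu, Sample efficient tomography via Pauli measurements, arXiv:2009.04610 (2020).

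\bibitem{GKKT} M. Gu\c{t}\u{a}, J. Kahn, R. Kueng, and J. A. Tropp, Fast state tomography with optimal error bounds, J. Phys. A \textbf{53}, 204001 (2020).

\bibitem{dGK} C. de Gois and M. Kleinmann, User-friendly confidence regions for quantum state tomography, Phys. Rev. A \textbf{109}, 062417 (2024).

\bibitem{ADLY1} J. Acharya, A. Dharmavarapu, Y. Liu, and N. Yu, Pauli measurements are not optimal for single-copy tomography, arXiv:2502.18170 (2025).

\bibitem{ADLY2} J. Acharya, A. Dharmavarapu, Y. Liu, and N. Yu, Pauli measurements are near-optimal for single-qubit tomography, arXiv:2507.22001 (2025).

\bibitem{HKP} H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. \textbf{16}, 1050 (2020).

\bibitem{Senge} S. Senge, LAIF: Autoresearch for the rest of us. A framework for open computational problems, with its results of October and November 2026, arXiv:2612.01141 (2026).

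\bibitem{CW} J. Cotler and F. Wilczek, Quantum overlapping tomography, Phys. Rev. Lett. \textbf{124}, 100401 (2020).

\bibitem{KR} T. Klein and E. Rio, Concentration around the mean for maxima of empirical processes, Ann. Probab. \textbf{33}, 1060 (2005).

\bibitem{BBvH} A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, Matrix concentration inequalities and free probability, Invent. Math. \textbf{234}, 419 (2023), arXiv:2108.06312.

\bibitem{LT} M. Ledoux and M. Talagrand, \textit{Probability in Banach Spaces} (Springer, 1991).

\bibitem{JN} A. Juditsky and A. Nemirovski, Nonparametric estimation by convex programming, Ann. Statist. \textbf{37}, 2278 (2009).

\bibitem{PW} Y. Polyanskiy and Y. Wu, Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens, arXiv:1902.05616 (2019).

\bibitem{Yat} Y. G. Yatracos, Rates of convergence of minimum distance estimators and Kolmogorov's entropy, Ann. Statist. \textbf{13}, 768 (1985).

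\bibitem{Tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. \textbf{12}, 389 (2012).

\bibitem{Zhu} H. Zhu, Quantum state estimation with informationally overcomplete measurements, arXiv:1404.3453 (2014).

\bibitem{Fischer} L. E. Fischer, T. Dao, I. Tavernelli, and F. Tacchino, Dual frame optimization for informationally complete quantum measurements, arXiv:2401.18071 (2024).

\bibitem{Melegari} D. Melegari, S. Mangini, K. Korhonen, H. Vappula, and D. Cavalcanti, Exploiting overcompleteness of Platonic-solid POVMs for shadow estimation, arXiv:2608.26318 (2026).

\bibitem{YXZ} Z. Yang, B. Xiao, and H. Zhu, Sharp uniform Fisher information bounds from projective designs, arXiv:2611.17288 (2026).

\end{thebibliography}

\end{document}
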